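# How Close Can k Features Come to the Principal Subspace? Sharp Rates for Wide Gaussian Data

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Lewis, Lin and Aucoin [1] proposed the Subspace algorithm, which selects $k$ features whose span is near the top $k$ principal components. They left open whether it has a statistical guarantee. We determine its rate, and the best rate of any method, for $n$ independent features with a common nondegenerate, mean-zero Gaussian law on $\mathbb R^m$.

For fixed $m$ and $k$, the smallest chordal distance attained by $k$ features has order $n^{-1/(m-k)}$. For isotropic data we also find its sharp constant when $m-k\gg\log 2k$ and $n^{1/(m-k)}\to\infty$. For fixed $2\le k\le m-3$, we find the exact order of the Subspace algorithm's error for every number of restarts. One run has order $n^{-1/(m-1)}$. Restarting from all $n$ features closes at most a fraction $\min(1/2,\sqrt{2/(k-1)})$ of the gap between the two exponents. Changing one normalization in the algorithm closes all of it.

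## 2 Background

The discussion in [1] identifies two obstacles to a statistical analysis. The principal subspace depends on the features, and each greedy choice depends on the earlier ones. This section fixes the definitions and removes the first obstacle by an exact coupling. Section 4 handles the second by counting whole runs of the algorithm.

### 2.1 Notation

The data matrix is $X\in\mathbb R^{m\times n}$. Its columns $X^{(i)}$ are the features, $x_i=X^{(i)}/\|X^{(i)}\|$, and $X^S$ is the submatrix with column set $S$. The span of the top $k$ left singular vectors is $U$, where $1\le k<m$. Throughout,
$$d=m-k,\qquad a=d/2 .$$
We write $P_V$ for the orthogonal projection onto $V$ and $\kappa(B)$ for the condition number of $B$. The notation $Y\asymp_P\varepsilon$ means that both $Y/\varepsilon$ and $\varepsilon/Y$ are bounded in probability as $n\to\infty$.

### 2.2 Distances Between Subspaces

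Put $D(V,V')=\|(I-P_V)P_{V'}\|_F$. For subspaces of equal dimension with principal angles $\theta_i$, this is the chordal distance $(\sum_i\sin^2\theta_i)^{1/2}$. The best distance available to any method that selects $k$ features is
$$D_{\rm opt}=\min_{|S|=k}D(\operatorname{span}X^S,U).$$

**Theorem 2.1** *If $B$ is invertible and $\dim V\le\dim V'$, the ordered principal angles satisfy $\sin\theta_i(BV,BV')\le\kappa(B)\sin\theta_i(V,V')$.*

Proof: The sines are the leading singular values of $P_{V'^\perp}P_V$, and
$$P_{(BV')^\perp}P_{BV}=P_{(BV')^\perp}\,B\,(P_{V'^\perp}P_V)\,B^{-1}P_{BV}.\qquad\square$$

### 2.3 The Subspace Algorithm

A *run* begins at a feature $i_0$. For $j=1,\dots,k-1$ it selects the unused feature $i_j$ for which $x_{i_j}$ is closest to
$$U\cap\{x_{i_0},\dots,x_{i_{j-1}}\}^\perp .$$
The algorithm starts one run from each of the $q$ normalized features closest to $U$ and returns the span nearest to $U$. We call the resulting chordal distance $D_q$. This follows the description in the text of [1, Section 3.2]. The pseudocode there prints a minimum where the text maximizes the projection.

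### 2.4 Earlier Work

After its first step, a run is column-pivoted QR [2] applied to the vectors $P_Ux_i$. A related deflation rule appears in [3]. The bound in [1] is expressed through the residuals of a completed run, so it does not predict their size. Other work on matching a singular subspace by columns gives bounds for a given matrix [4, 5]. The optimal worst-case theory [6] concerns reconstruction error. We know of no earlier rate for $D_{\rm opt}$ or $D_q$ on random data.

The closest result is due to Dai, Liu and Rider [7]. They compute the volume of small chordal balls and show that *independent* random subspaces are asymptotically optimal quantizers of the Grassmannian. Our lower bound on $D_{\rm opt}$ is a volume argument of their kind. The matching upper bound must deal with $\binom nk$ spans that share only $n$ vectors, and with a target computed from those same vectors.

Second moments over overlapping subsets were used to approximate a single vector in [8]. Weighting a second moment is an idea familiar from [9]. The variance computation in Section 4 follows the pattern of subgraph counts [10].

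### 2.5 The Gaussian Model

From now on the features are independent $N(0,\Omega)$ vectors with $\Omega$ positive definite, and $\kappa=\kappa(\Omega^{1/2})$. No eigenvalue gap is assumed. Centering each feature gives a model of the same form with $m$ reduced by one. Let $U_0=\operatorname{span}(e_1,\dots,e_k)$.

**Theorem 2.2** *For $n\ge m$, the data can be realized as*
$$X=BG,\qquad B=B_0R^{-1},\qquad U=BU_0=B_0U_0 .$$
*Here $G$ is an $m\times n$ standard Gaussian matrix, $R$ is upper triangular with positive diagonal and $RR^T=GG^T/n$, and $B_0$ is independent of $G$ with $B_0B_0^T=XX^T/n$.*

Proof: We use the usual Gram–Schmidt coupling (see [11]). Take a copy $W\Sigma Q'$ of the data, written as an SVD and independent of $G$. Its law is invariant under orthogonal maps on the right. So we may replace $Q'$ by an independent, uniformly distributed matrix with orthonormal rows. The matrix $Q=R^{-1}G/\sqrt n$ is one.

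Set $X=W\Sigma Q$ and $B_0=W\Sigma/\sqrt n$. Then $U=WU_0=B_0U_0$. Since $R$ is upper triangular, $R^{-1}U_0=U_0$. $\square$

With probability at least $1-2e^{-t^2/2}$, the singular values of $G$ lie within $\sqrt m+t$ of $\sqrt n$ [12]. Apply this to $G$ and to $\Omega^{-1/2}X$. For $n\ge16m$ we get
$$\kappa(B_0)\le3\kappa\ \text{ and }\ \kappa(B)\le9\kappa\quad\text{with probability at least }1-4e^{-n/32}.\tag{1}$$
If $\Omega=I$ and $n/m\to\infty$, we get $\kappa(B)=1+O_P(\sqrt{m/n})$. Finally, let $D_0=\min_{|S|=k}D(\operatorname{span}G^S,U_0)$. Theorem 2.1 gives
$$D_0/\kappa(B)\le D_{\rm opt}\le\kappa(B)D_0.\tag{2}$$

## 3 The Best Possible Distance

### 3.1 Motivation

A uniformly random subspace has root mean square distance $\sqrt{kd/m}$ from $U$. It is suggested in [1] that many features and few observations should leave room to do much better. To measure that room, define
$$\gamma_j=\frac{\Gamma(j/2+a)}{\Gamma(j/2)},\qquad\gamma=(\gamma_1\cdots\gamma_k)^{1/k},\qquad\rho^2=\frac{ak}{e}\Big(\frac{k}{n\gamma}\Big)^{1/a}.$$
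The $\gamma_j$ increase with $j$, by log-convexity of $\Gamma$. For $x\ge1/2$ we have $\log x-2\le(\log\Gamma)'(x)\le\log x$. Integrating gives $e^{-3}(j+d)/2\le\gamma_j^{1/a}\le(j+d)/2$. Since $j+d\ge jm/k$, it follows that $e^{-4}m/2\le\gamma^{1/a}\le m/2$. Up to absolute constants, therefore,
$$\rho\asymp\sqrt{\frac{kd}{m}}\,\Big(\frac kn\Big)^{1/d}.$$

**Theorem 3.1** *Let $n\ge16m$ and $0<\eta\le1/2$. With probability at least $1-3\eta-4e^{-n/32}$,*
$$\frac{\eta}{50\kappa}\,\rho\le D_{\rm opt}\le21\kappa\,\eta^{-3/2}k^{1/d}\rho .$$

**Theorem 3.2** *Let $\Omega=I$. Suppose $m,k,n$ vary so that $d/\log(2k)\to\infty$ and $n^{1/d}\to\infty$. Then $D_{\rm opt}/\rho\to1$ in probability.*

In particular, $D_{\rm opt}\asymp_Pn^{-1/d}$ for fixed $m,k,\Omega$. Whenever $d\ge\log k$, the two sides of Theorem 3.1 differ by a factor independent of all the dimensions. Theorem 3.2 says that the overlapping spans reach the volume bound for an arbitrary family of $\binom nk$ subspaces.

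### 3.2 Proof of Theorems 3.1 and 3.2

We use two estimates, proved below.

**Theorem 3.3** *For a uniformly random $k$-dimensional subspace $V$ and every $u>0$,*
$$P\big(D(V,U_0)\le u\rho\big)\le\big((1+d)\,u^d\,k/n\big)^k .$$

**Theorem 3.4** *Let $\beta,t>0$, $h\ge0$ and $b=\beta+m/2$. Let $Y_s$ denote a Gamma variable of shape $s$ and scale one. Then*
$$P(D_0^2\le t)\ge\Big(1-P(Y_{ak}>\beta t)-\sum_{s=1}^k\binom ksP(Y_{as}<bhs)\Big)\exp\Big(-\frac{k^2b^ae^{-\beta h}}{n\gamma}\Big).$$

*Lower bounds.* Theorem 3.3 and $\binom nk\le(en/k)^k$ give
$$P(D_0\le u\rho)\le\big(e(1+d)u^d\big)^k .$$
This is at most $\eta$ for $u=\eta/(2e)$. It tends to zero for each fixed $u<1$ when $d\to\infty$.

*Upper bound in Theorem 3.1.* Take $h=0$, $b^a=\eta n\gamma/k^2$, and
$$t=\frac{2ak}{\eta b}=2e\,\eta^{-1-2/d}k^{2/d}\rho^2 .$$
If $b\ge m$, then $\beta=b-m/2\ge b/2$. Theorem 3.4 and Markov's inequality give $P(D_0^2\le t)\ge(1-\eta)e^{-\eta}\ge1-2\eta$. If $b<m$, then $D_0^2\le\min(k,d)\le2kd/m\le t$ always. Now (1) and (2) give Theorem 3.1.

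*Upper bound in Theorem 3.2.* Fix $0<\epsilon<1/2$ and take
$$b=e^{1-3\epsilon}(n\gamma/k)^{1/a},\qquad h=(1-\epsilon)a/b,\qquad t=(1+\epsilon)ak/\beta .$$
The hypotheses give $b/m\to\infty$, so eventually $\beta\ge(1-\epsilon)b$. By the Chebyshev and Chernoff bounds, the first factor in Theorem 3.4 is at least
$$1-\frac1{ak\epsilon^2}-\sum_{s\ge1}\big(ke^{-a\epsilon^2/2}\big)^s\longrightarrow1 .$$
Since $\beta h\ge(1-2\epsilon)a$, the second factor is at least $\exp(-ke^{-\epsilon a})\to1$. Also $t\le\frac{1+\epsilon}{1-\epsilon}e^{3\epsilon}\rho^2$.

Finally, $n/m\ge(n/k)/(1+d)\to\infty$, so $\kappa(B)\to1$ in probability. Apply (2) and let $\epsilon\to0$. $\square$

#### 3.2.1 Proof of Theorem 3.3

Let $H$ be an $(m+1)\times k$ standard Gaussian matrix. Let $H_0$ be its first $m$ rows and $E$ its first $d$ rows. Then $D(V,U_0)$ has the law of
$$\|E(H_0^TH_0)^{-1/2}\|_F\ \ge\ \|E(H^TH)^{-1/2}\|_F .$$
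The last matrix is a $d\times k$ corner of a Haar orthogonal matrix of order $d+k+1$. By [11, Lemma 2.5], such a corner is uniform on the operator-norm unit ball, with density $\pi^{-ak}\gamma_2\cdots\gamma_{k+1}$. This constant is symmetric in $d$ and $k$.

We have $\gamma_{j+1}\le\gamma_{j+2}\le(1+d)\gamma_j$. A Frobenius ball of radius $t$ has volume $\pi^{ak}t^{2ak}/\Gamma(ak+1)$, and $\Gamma(x+1)\ge(x/e)^x$. Hence
$$P\big(D(V,U_0)\le t\big)\le(1+d)^k\gamma^k\Big(\frac{et^2}{ak}\Big)^{ak}.\tag{3}$$
Substitute $t=u\rho$. $\square$

#### 3.2.2 Proof of Theorem 3.4

For $|I|\le k$, let $\theta_i$ be the principal angles between $V=\operatorname{span}G^I$ and $U_0$. Put
$$L(I)=-\sum_i\log\cos^2\theta_i=-\log\frac{\det\big((G^I)^TP_{U_0}G^I\big)}{\det\big((G^I)^TG^I\big)} .$$
Then $L(I)\ge\sum_i\sin^2\theta_i$. Adding a column $g$ increases $L$ by
$$-\log\frac{\|P_{U_0\cap V^\perp}g\|^2}{\|P_{V^\perp}g\|^2}.\tag{4}$$
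If $|I|=k-j$, these two nested spaces have dimensions $j$ and $j+d$. So the increment is independent of $G^I$ and has the law of $\xi_j=-\log\operatorname{Beta}(j/2,a)$. This is the classical factorization of Wilks' statistic. We have
$$M_j:=Ee^{-\beta\xi_j}=\gamma_j\,\frac{\Gamma(j/2+\beta)}{\Gamma(j/2+\beta+a)}\ge\gamma_jb^{-a}.$$

Call a $k$-set $S$ *good* if $L(S)\le t$ and $L(I)\ge h|I|$ for all $I\subseteq S$. Define
$$w_S=\frac{e^{-\beta L(S)}}{M_1\cdots M_k},\qquad Z=\binom nk^{-1}\sum_{|S|=k}w_S\mathbf 1\{S\text{ good}\}.$$

*First moment.* The number $p=EZ$ is the probability that $S$ is good under the measure with density $w_S$. Under this measure, for any fixed ordering of $S$, the increments are independent. Their densities are proportional to
$$e^{-(\beta+j/2)\xi}(1-e^{-\xi})^{a-1}=\xi^{a-1}e^{-\varphi_j(\xi)} .$$
The logarithmic derivative of $(1-e^{-\xi})/\xi$ lies in $[-1/2,0]$, so $\beta\le\varphi_j'\le b$. By likelihood ratio comparison, each increment lies stochastically between $Y_a/b$ and $Y_a/\beta$.

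Ordering $S$ with $I$ first shows that $L(I)$ lies stochastically between $Y_{a|I|}/b$ and $Y_{a|I|}/\beta$. A union bound now shows that $p$ is at least the first factor in the theorem.

*Second moment.* Let $I=S\cap S'$ have size $s$, and put $z=b^ae^{-\beta h}/\gamma$. When $S$ is good,
$$E[w_{S'}\mid G^S]=\frac{e^{-\beta L(I)}}{M_{k-s+1}\cdots M_k}\le z^s,$$
because the $s$ largest $\gamma_j$ have product at least $\gamma^s$. For a uniformly random $k$-set $S'$,
$$Ez^{|S\cap S'|}\le\sum_{I\subseteq S}z^{|I|}P(I\subseteq S')\le(1+kz/n)^k .$$
Thus $EZ^2\le p\,e^{k^2z/n}$. The Cauchy–Schwarz inequality gives $P(Z>0)\ge p\,e^{-k^2z/n}$, and $Z>0$ implies $D_0^2\le t$. $\square$

## 4 Subspace Algorithm Error

Let $H_s=\frac1{m-1}+\dots+\frac1{m-s}$, and define
$$\varepsilon_{n,q}=\max_{1\le s\le k-1}\ \max\Big\{\big(q^{1/d}n^{H_s}\big)^{-1/s},\ \big(n^{1/d+H_s}\big)^{-1/(s+1)}\Big\}.$$

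**Theorem 4.1** *Fix $m,k,\Omega$ with $2\le k\le m-3$. For every sequence $q=q(n)$ with $1\le q\le n$,*
$$D_q\asymp_P\varepsilon_{n,q}.$$

**Corollary 4.1.1** *Under the same assumptions, $D_1\asymp_Pn^{-1/(m-1)}$ and $D_n\asymp_Pn^{-\alpha}$, where*
$$\alpha=\min_{1\le s\le k-1}\frac{1/d+H_s}{s+1}\ \le\ \frac1{m-1}+\min\Big(\frac12,\sqrt{\frac2{k-1}}\Big)\Big(\frac1d-\frac1{m-1}\Big).$$
*So, for every choice of $q$, the algorithm loses a power of $n$ against $D_{\rm opt}$.*

The loss comes from asking the selected features to be nearly orthogonal. Being near $U$ imposes $d$ constraints on a feature, while step $j$ imposes $d+j$. A restart helps when its late choices happen to be unusually close to $U$.

#### 4.0.1 Proof of Corollary 4.1.1

The two rates follow by substituting $q=1$ and $q=n$. Let $g=\frac1d-\frac1{m-1}=\frac{k-1}{d(m-1)}$. For $i\le k-1$ we have $\frac1{m-i}-\frac1{m-1}\le\frac{i-1}{k-1}g$. So, for each $1\le s\le k-1$,
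$$\alpha-\frac1{m-1}\le\frac g{s+1}\Big(1+\frac{s(s-1)}{2(k-1)}\Big).$$
Take $s=1$ and $s=\lfloor\sqrt{2(k-1)}\rfloor$. $\square$

### 4.1 Proof of Theorem 4.1

Constants $c,C>0$ depend only on $m$ and $\kappa$, and may change from line to line.

*Independent directions.* Condition on $B_0$, and hence on $U$. By (1) we may assume $\kappa(B_0)\le3\kappa$. The vectors $y_i=B_0G^{(i)}/\|B_0G^{(i)}\|$ are then independent, with a common density between $c$ and $C$ on the sphere.

Put $\zeta=n^{-2/5}$. Since $d\ge3$, we have $\zeta=o(n^{-1/d})$. For a small constant $c_0$, let $\mathcal E$ be the event that $\max_i\|x_i-y_i\|\le\zeta$ and every spherical cap of radius $c_0$ contains at least $k$ of the $y_i$. Since $\|R-I\|=O_P(n^{-1/2})$ and the density is bounded below, $P(\mathcal E)\to1$.

*Regular tuples.* Call unit vectors $z_1,\dots,z_j$ *regular* if the Gram matrix of their projections onto $U$ is within $1/2$ of the identity in operator norm. Let $F=U\cap\{z_1,\dots,z_j\}^\perp$. The formula $A(A^TA)^{-1}A^T$ for a projection gives three facts about regular tuples:

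- **(R1)** $\operatorname{dist}(v,F)$ is within constant factors of $\operatorname{dist}(v,U)+\sum_l|\langle v,P_Uz_l\rangle|$.
- **(R2)** Moving the $z_l$ by at most $\zeta$ changes $P_F$ by at most $C\zeta$.
- **(R3)** If $j=k$, then $D(\operatorname{span}(z_l),U)\le C\max_l\operatorname{dist}(z_l,U)$.

For a regular tuple with $0\le j\le k-1$, and an independent copy $y$ of the $y_i$,
$$P\big(\operatorname{dist}(y,U)\le s,\ |\langle y,P_Uz_l\rangle|\le\tau_l\text{ for all }l\big)\le Cs^d\tau_1\cdots\tau_j .\tag{5}$$
The reverse inequality holds with $c$ in place of $C$ when all tolerances are at most one. To see both, compare the cone over this set with the part of the unit ball that satisfies the same constraints. There are $d+j<m$ constrained coordinates, so at least one coordinate is free. In particular, $P(\operatorname{dist}(y,F)\le t)\asymp t^{d+j}$ for $t\le1$.

*The scales.* Define
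$$r_0=(q/n)^{1/d},\qquad r_j=n^{-1/(d+j)}\ \ (1\le j<k),\qquad N(\varepsilon)=q\prod_{j=0}^{k-1}\min(1,\varepsilon/r_j)^d .$$
We have $N(\varepsilon)\ge1$ exactly when $q\prod_{j\in J}(\varepsilon/r_j)^d\ge1$ for every index set $J$. Since $r_1<\dots<r_{k-1}$, the least such $\varepsilon$ is $\varepsilon_*:=\varepsilon_{n,q}$. Thus $N(\varepsilon_*)=1$ and $n^{-1/d}\le\varepsilon_*\le r_{k-1}$. For $u\le1\le K$ it follows that
$$N(u\varepsilon_*)\le u^d,\qquad N(K\varepsilon_*)\ge\min(q,K^d),\qquad\varepsilon_*\ge q^{-1/d}r_{k-1}.\tag{6}$$

*Plausible tuples.* For distinct indices $(i_0,\dots,i_{k-1})$, put
$$F_j=U\cap\{y_{i_0},\dots,y_{i_{j-1}}\}^\perp,\qquad t_j=\operatorname{dist}(y_{i_j},F_j).$$
Call the tuple *plausible* if its vectors $y_{i_j}$ are regular and $\operatorname{dist}(y_l,F_j)\ge t_j-C_0\zeta$ for all $j\ge1$ and all $l$ outside the tuple.

On $\mathcal E$, every greedy step finds a feature within $c_0+\zeta$ of its target space. So a run that starts within $c_0$ of $U$ produces regular vectors. By (R2), its tuple is plausible for a suitable constant $C_0$.

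The theorem now follows from two statements, proved below.

**Theorem 4.2** *Let $s,\varepsilon>0$ and $\lambda\ge0$. Consider the plausible tuples with $t_0\le s$, with $\operatorname{dist}(y_{i_j},U)\le\varepsilon$ for all $j\ge1$, and with $\max_{j\ge1}t_j/r_j\ge\lambda$. Their expected number is at most*
$$Ce^{-c\lambda}\,ns^d\prod_{j=1}^{k-1}\min(1,\varepsilon/r_j)^d .$$

**Theorem 4.3** *For each $\eta>0$ there are $K$ and $q_0$ such that $P(D_q\le CK\varepsilon_*)\ge1-\eta$ for all large $n$ and all $q_0\le q\le n$.*

*Lower bound.* Fix $\eta>0$. Apply the reverse of (5) and Chebyshev's inequality to the number of $y_i$ near $U$. This gives a $K\ge1$, independent of $q$, such that all $q$ starting features have $t_0\le Kr_0$ with probability at least $1-\eta-o(1)$.

Suppose $D_q\le u\varepsilon_*$ for a fixed $u\le1/2$. Every normalized feature in the winning run is then within $u\varepsilon_*$ of $U$. On $\mathcal E$ and for large $n$, the corresponding $y_i$ are within $2u\varepsilon_*$ of $U$. Apply Theorem 4.2 with $\lambda=0$, $\varepsilon=2u\varepsilon_*$ and $s=\min(Kr_0,\varepsilon)$. By (6),
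$$P(D_q\le u\varepsilon_*)\le\eta+CK^dN(2u\varepsilon_*)+o(1)\le\eta+CK^d(2u)^d+o(1).$$
Now choose $u$ small.

*Upper bound.* For $q\ge q_0$, use Theorem 4.3. For $q<q_0$, consider only the run from the closest feature. It has $t_0\le Kn^{-1/d}$ with probability at least $1-\eta-o(1)$.

Apply Theorem 4.2 with $s=Kn^{-1/d}$ and $\varepsilon=1$. Outside a further event of probability $CK^de^{-c\lambda}$, this run has $t_j\le\lambda r_j$ for all $j\ge1$. By (R3), $D_q=O_P(r_{k-1})$. By (6), $r_{k-1}\le q_0^{1/d}\varepsilon_*$. $\square$

#### 4.1.1 Proof of Theorem 4.2

Condition on the vectors of a regular tuple. For each $j\ge1$, the probability that all outside vectors meet the plausibility condition at step $j$ is at most
$$\exp\big(-cn(t_j-C_0\zeta)_+^{d+j}\big)\le Ce^{-ct_j/r_j}.$$
Here we used $nr_j^{d+j}=1$ and $\zeta\le r_j$. Choose the $j$ with the largest $t_j/r_j$ and decrease $c$. When this largest ratio is at least $\lambda$, the probability of plausibility is at most $Ce^{-c\lambda}\prod_{j\ge1}e^{-ct_j/r_j}$.

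Now sum over indices and integrate the vectors from last to first. By (5), position $j\ge1$ contributes at most
$$Cn\sum_{\nu\ge1}e^{-c\nu}\min(\varepsilon,\nu r_j)^d(\nu r_j)^j\le C\min(1,\varepsilon/r_j)^d .$$
Position $0$ contributes at most $Cns^d$. $\square$

#### 4.1.2 Proof of Theorem 4.3

We first find many nearly orthogonal tuples close to $U$. We then show that the algorithm follows one of them.

Let $0<\theta<1$ be a constant to be chosen. Put $\varepsilon=K\varepsilon_*$, $s_j=\min(\varepsilon,r_j)$ and $f_j=(s_j/r_j)^d$, so that $N(\varepsilon)=q\prod_jf_j$. Take $k$ disjoint groups of $\lfloor n/k\rfloor$ indices. Call a tuple with $i_j$ in group $j$ *aligned* if
$$\operatorname{dist}(y_{i_j},U)\le\theta s_j\ \text{ for all }j,\qquad|\langle y_{i_j},P_Uy_{i_l}\rangle|\le\theta r_j\ \text{ for all }l<j .$$
All these tolerances tend to zero, so aligned tuples are regular for large $n$. Let $Z$ count them.

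*Moments.* For $I\subseteq\{0,\dots,k-1\}$, put
$$p_I=\prod_{j\in I}(\theta s_j)^d\prod_{l<j,\ l,j\in I}\theta r_j ,$$
and let $p$ be its value on the full set. Reveal the vectors one at a time and use (5) and its reverse. This gives $EZ\asymp n^kp$.

The inner product constraints are symmetric in their two vectors, so the vectors can be revealed in any order. Two tuples that agree exactly in the positions $I$ are therefore both aligned with probability at most $Cp^2/p_I$. Disjoint tuples are independent. Hence
$$\frac{\operatorname{Var}Z}{(EZ)^2}\le C\sum_{I\ne\emptyset}\frac1{n^{|I|}p_I}.$$

Let $c_j$ be the number of $l<j$ that are not in $I$. We have $ns_0^d=qf_0$, and $ns_j^d=f_jr_j^{-j}$ for $j\ge1$. Therefore
$$n^{|I|}p_I\ge\theta^{km}A_I,\qquad A_I=q^{\mathbf 1\{0\in I\}}\prod_{j\in I}f_j\prod_{j\in I,\ j\ge1}r_j^{-c_j}.$$
If $0\in I$, then $A_I\ge N(\varepsilon)$.

If $0\notin I$, let $v=\max I$. Then $c_v=v-|I|+1$, and $c_j\ge1$ for the other $j\in I$. So the last product in $A_I$ is at least $r_v^{-v}=nr_v^d$. There are two cases.

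- If $\varepsilon\le r_v$, then $nr_v^d\ge n\varepsilon^d\ge qf_0$, so $A_I\ge N(\varepsilon)$.
- If $\varepsilon>r_v$, then $f_j=1$ for all $j\in I$, so $A_I\ge r_v^{-v}\ge n^{1/m}$.

Chebyshev's inequality and (6) now give
$$P(Z\le EZ/2)\le\frac{C\theta^{-km}}{\min(q,K^d,n^{1/m})}.\tag{7}$$

*Competing features.* By (R1), there is a constant $C_1$ such that aligned tuples have $t_j\le C_1\theta r_j$ for $j\ge1$. Call an aligned tuple *spoiled* if either of the following holds:

1. At least $q/2$ indices $l$ outside the tuple have $\operatorname{dist}(y_l,U)\le2\theta r_0$.
2. For some $j\ge1$ and some $l\notin\{i_0,\dots,i_j\}$, we have $\operatorname{dist}(y_l,F_j)\le2C_1\theta r_j$.

Given an aligned tuple, the first event has probability at most $C\theta^d$, by Markov's inequality. The second event, with $l$ outside the tuple, has probability at most $C\theta^{d+1}$.

It remains to treat $l=i_{j'}$ with $j'>j$. This forces $|\langle y_{i_{j'}},P_Uy_{i_0}\rangle|\le C\theta r_j$. Tightening that one tolerance in (5) shows that alignment and this event have joint probability at most $Cp\,r_j/r_{j'}=o(p)$.

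So the expected number of spoiled tuples is at most $(C\theta+o(1))EZ$, with $C$ independent of $\theta$ and $K$. Choose $\theta$ small, and then choose $K$ and $q_0\ge2k$ large. By Markov's inequality and (7), with probability at least $1-\eta$ the event $\mathcal E$ holds and some aligned tuple is unspoiled.

Take such a tuple. Since $\zeta=o(r_0)$, at most $q/2+k\le q$ features are as close to $U$ as $x_{i_0}$. So a run starts at $i_0$. By (R2) and $\zeta=o(r_j)$, that run selects $i_1,\dots,i_{k-1}$ in order. By (R3), its distance is at most $C(\varepsilon+\zeta)\le CK\varepsilon_*$. $\square$

## 5 Comparison with Other Algorithms

Let $V$ be the span of the features selected so far. The Subspace algorithm maximizes $\|P_{U\cap V^\perp}x\|/\|x\|$. Define the *renormalized algorithm* to start from $V=\{0\}$ and, at each of its $k$ steps, select the unused feature that maximizes
$$\|P_{U\cap V^\perp}x\|\,/\,\|P_{V^\perp}x\| .$$
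Dividing by the residual norm is the device used in orthogonal least squares [13]. There are no restarts. Call the resulting distance $D_{\rm ren}$.

**Theorem 5.1** *For fixed $m,k,\Omega$, we have $D_{\rm ren}\asymp_Pn^{-1/d}$. If instead $\Omega=I$, $k=o(m)$, $\log\log n=o(m)$ and $\sqrt k\,n^{-1/d}\to0$, then $D_{\rm ren}$ and $D_{\rm opt}$ are both $(1+o_P(1))\sqrt k\,n^{-1/d}$.*

**Theorem 5.2** *Fix $m,k,\Omega$. Draw $k$ features with replacement, with probabilities proportional to their rank-$k$ leverage scores. Let $D_{\rm lev}$ be the best distance among $q$ such draws. Then $q^{-1/(kd)}/D_{\rm lev}$ is bounded in probability.*

Under the assumptions of Theorem 4.1 we have $kd>m-1$. So one Subspace run asymptotically beats $n$ leverage draws of $k$ features, which supports the motivation given in [1]. The table lists the exponent $x$ in the rate $n^{-x}$, computed from the theorems and rounded.

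| $(m,k)$ | Leverage, $q=n$ (at most) | Subspace, $q=1$ | Subspace, $q=n$ | Renormalized and optimal |
|---|---|---|---|---|
| (5, 2) | 0.167 | 0.250 | 0.292 | 0.333 |
| (10, 5) | 0.040 | 0.111 | 0.145 | 0.200 |
| (13, 10) | 0.033 | 0.083 | 0.141 | 0.333 |
| (34, 31) | 0.011 | 0.030 | 0.058 | 0.333 |

### 5.1 Proof of Theorem 5.1

Define $L_X$ as in Section 3.2.2, with $X$ and $U$ in place of $G$ and $U_0$. By (4), each step of the algorithm minimizes the increase in $L_X$. The final value of $L_X$ bounds $D_{\rm ren}^2$.

*Fixed dimensions.* Let $\delta=Kn^{-1/d}$. For each $l\le k$, a normalized column of $G$ lies within $1/(2k)$ of $e_l$ and within $\delta$ of $U_0$ with probability at least $cK^d/n$. All $k$ kinds of column occur with probability at least $1-ke^{-cK^d}$.

Apply $B$ and use (1). We obtain $k$ normalized features within $C\delta$ of $U$, whose projections onto $U$ have least singular value at least $c$.

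Suppose the current span $V$ has $L_X=\ell$, and let $F=U\cap V^\perp$. One of these $k$ features, say $z$, has $\|P_Fz\|\ge c$, and so it is unused. We have $U=P_UV\oplus F$, and each unit vector of $P_UV$ is within $\sqrt\ell$ of $V$. Hence $\operatorname{dist}(z,V\oplus F)\le C\delta+\sqrt\ell$. Selecting $z$ would increase $L_X$ by
$$\log\Big(1+\frac{\operatorname{dist}(z,V\oplus F)^2}{\|P_Fz\|^2}\Big)\le C(\delta^2+\ell).$$
Induction gives $D_{\rm ren}\le C\delta$. Theorem 3.1 gives the lower bound.

*Growing dimensions.* When $k=o(m)$, Stirling's formula gives $\gamma^{1/a}\sim a/e$. So $\rho\sim\sqrt k\,n^{-1/d}$, and Theorem 3.2 gives the claim for $D_{\rm opt}$.

Fix $\epsilon>0$ and put $h=e^\epsilon n^{-1/a}$, so that $kh\to0$. From the density of $\xi_j$, eventually
$$nP(\xi_j\le h)\ge ne^{-mh/2}\frac{\gamma_1h^a}{\Gamma(a+1)}\ge\frac{e^{\epsilon a-mh/2}}{\sqrt{\pi(a+1)}}\ge e^{\epsilon a/2}.$$
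So every set of fewer than $k$ columns of $G$ has a one-column extension that increases $L$ by at most $h$, except with probability $kn^k\exp(-\tfrac12e^{\epsilon a/2})$. This tends to zero because $\log(k\log n)=o(a)$.

By Theorem 2.1, $|L_X(I)-L(I)|=O(\kappa(B)-1)=o_P(h)$, uniformly over the sets $I$ for which either quantity is at most one. By induction, with probability tending to one, each step increases $L_X$ by at most $e^\epsilon h$. Thus $D_{\rm ren}^2\le e^{2\epsilon}kn^{-2/d}$. Let $\epsilon\to0$. $\square$

### 5.2 Proof of Theorem 5.2

In Theorem 2.2, the leverage score of feature $i$ is at most $\|R^{-1}G^{(i)}\|^2/n$. With probability tending to one, this is at most $2\|G^{(i)}\|^2/n$ for all $i$, and (1) holds.

A draw with a repeated feature has distance at least one. The norms of the columns of $G$ are independent of their directions. Summing over ordered draws and using Theorem 2.1 and (3) therefore gives, for $t<1$,
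$$P(D_{\rm lev}\le t)\le Cq\,t^{kd}+o(1).\qquad\square$$

## 6 Discussion

For Gaussian features and fixed $2\le k\le m-3$, Theorem 4.1 answers the statistical question of [1]. The Subspace algorithm is consistent, and restarts improve its exponent up to the ceiling $\alpha$. Theorem 3.1 shows that no selection of $k$ features can pass the exponent $1/(m-k)$, and Theorem 5.1 reaches that exponent with a single greedy pass.

The lower bound also shows how wide the data must be. To improve on the distance of a random subspace by a factor $T$, one needs at least $k(cT/\kappa)^{m-k}$ features, for an absolute constant $c$. For the dimensions of the genetics data in [1], with 7129 features, 34 observations and $k=15$, the factor $(k/n)^{1/d}$ is only about $0.7$. The asymptotic separations proved here should not be expected to be large at that size.

Three questions remain open. We have not determined the rate of the Subspace algorithm when $m-k\le2$, where our coupling error is no longer negligible. We have not found the sharp constant for a general covariance. We also do not know whether a polynomial-time algorithm attains the constant of Theorem 3.2 when $k$ is proportional to $m$.
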